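\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathrm{W}}
\newcommand{\Sd}{\mathrm{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Short Proof that Sub-packetization $N-1$ Achieves the Capacity of PIR with Private Side Information when $N\geq M+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Private Information Retrieval with Private Side Information (PIR-PSI), $K$ messages of $L$ symbols over $\mathbb{F}_q$ are replicated on $N$ non-colluding servers. A user who holds $M$ of them must obtain another one, and no server may learn which messages are held or which is wanted. Erhili and Heidarzadeh showed that if $N\geq M+1$ and $N-1\mid L$, the capacity over every finite field is $(1+N^{-1}+\dots+N^{-(K-M-1)})^{-1}$. Their proof defines a query distribution by alternating binomial sums and verifies it through four auxiliary lemmas and a case analysis. We give a short, self-contained proof of the same theorem. The user runs a standard PIR scheme on the $K-M$ unknown messages and pads each query with known sub-packets, whose number is set by a random counter. Privacy and the download cost both follow from one telescoping product.
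\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR), introduced by Chor \emph{et al.}~\cite{CGKS}, asks how cheaply a user can download one of $K$ messages without telling any server which one. For $N$ non-colluding servers with replicated data, Sun and Jafar~\cite{SJ} determined the best download rate, called the capacity. Tian \emph{et al.}~\cite{TSC} later attained it while splitting each message into only $N-1$ sub-packets.

The download can be reduced if the user already holds $M$ of the messages~\cite{KGHES,WHS}. In PIR with Private Side Information (PIR-PSI), the identities of these messages must be hidden as well. Kadhe \emph{et al.}~\cite{KGHES} solved the single-server case. Chen \emph{et al.}~\cite{CWJ} showed that, for long messages over a large field, the multi-server capacity equals that of PIR with $K-M$ messages. Their scheme uses $N^K$ sub-packets and an MDS code.

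Erhili and Heidarzadeh~\cite{EH} reached the same rate with $N-1$ sub-packets over any finite field, provided that $N\geq M+1$. They draw the queries from a distribution given in closed form by alternating binomial sums. Most of their work goes into showing that these sums are nonnegative, that they are correctly normalized, and that the various ways of producing a query lead to the same probability. More recently, Huangfu and Bai~\cite{HB} described a framework for schemes of this kind that allows some privacy leakage. Their scheme for private side information covers $M=1$.

We give a short proof of the theorem of~\cite{EH} in its full range: $N\geq M+1$, message length divisible by $N-1$, and any finite field. The idea is to generate the query distribution by a random process, so that there is no nonnegativity or normalization to verify. We take the queries of~\cite{TSC} for the unknown messages and pad each one with sub-packets of the known messages. The amount of padding is read from a counter that, at each step, either drops by one or resets to $M$. The probability of a query with $s$ sub-packets is then proportional to the probability that the counter shows $0$ after $s$ steps, whichever messages the user holds or wants.

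\section{Problem Setup}
Bold letters denote random variables, and entropies are in $q$-ary units. We write $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. A vector $\mathrm{v}$ has components $\mathrm{v}(k)$, and its \emph{weight} $|\mathrm{v}|$ is the number of nonzero components. A set used as a subscript denotes a collection, as in $\X_{\T}=(\X_k)_{k\in\T}$.

Each of $N>1$ servers stores the messages $\bX_1,\dots,\bX_K$, which are independent and uniform on $\mathbb{F}_q^L$. The user holds the \emph{side information} $\bX_{\Sd}$, where $\Sd\subset[K]$ has size $M$ and $1\leq M<K$, and wants the \emph{demand} $\bX_{\W}$, where $\W\in[K]\setminus\Sd$. The pair $(\mathbf{W},\mathbf{S})$ is uniform over all such pairs and independent of the messages.

The user sends a randomized query $\bQ_n^{[\W,\Sd]}$ to each server $n\in[N]$. The server returns an answer $\bA_n^{[\W,\Sd]}$, which is a fixed function of its query and the messages. We drop the superscripts when $(\W,\Sd)$ is fixed. The queries are formed without access to the unknown messages, so for each $(\W,\Sd)$,
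\begin{equation}\label{eq:ind}
I(\bQ_{[N]},\bX_{\Sd};\bX_{[K]\setminus\Sd})=0.
\end{equation}

A PIR-PSI scheme has two requirements. The \emph{privacy condition} is that, for every $n\in[N]$,
\begin{equation}\label{eq:PC}
I(\mathbf{W},\mathbf{S};\bQ_n^{[\mathbf{W},\mathbf{S}]},\bX_{[K]})=0.
\end{equation}
Equivalently, the joint distribution of $\bQ_n$ and $\bX_{[K]}$ is the same for all $(\W,\Sd)$.\footnote{This is the condition of~\cite{CWJ}, from which~\cite{EH} takes its converse. For queries generated from $(\W,\Sd)$ alone, as in the scheme of~\cite{EH} and in ours, it is equivalent to the form $I(\mathbf{W},\mathbf{S};\bQ_n^{[\mathbf{W},\mathbf{S}]})=0$ displayed in~\cite{EH}. For queries that also use the contents of $\bX_{\Sd}$, the messages belong in the condition because the server sees them.}
The \emph{recoverability condition} is that, for every $(\W,\Sd)$,
\begin{equation}\label{eq:RC}
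H(\bX_{\W}\mid\bA_{[N]},\bQ_{[N]},\bX_{\Sd})=0.
\end{equation}

The \emph{rate} of a scheme is $L$ divided by the expected download $\sum_{n\in[N]}H(\bA_n\mid\bQ_n)$, which by~\eqref{eq:PC} does not depend on $(\W,\Sd)$. The \emph{capacity} is the supremum of the rates of all schemes with the given $N$, $K$, $M$, $L$, and $q$.

\section{Main Results}
The result we reprove is Theorem~1 of~\cite{EH}.

\begin{theorem}\label{thm:main}
Let $1\leq M<K$, $N\geq M+1$, and $N-1\mid L$. For every prime power $q$, the capacity of PIR-PSI equals
\begin{equation}\label{eq:R}
R:=\frac{N^{K-M}-N^{K-M-1}}{N^{K-M}-1}.
\end{equation}
\end{theorem}

Achievability is proved in Sections~\ref{sec:scheme} and~\ref{sec:proofs}. The converse is due to Chen \emph{et al.}~\cite{CWJ}, and Appendix~\ref{app:converse} gives a condensed version of their argument. No result from the literature is assumed. The following remarks identify the sources of our ingredients.

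\begin{remark}
The query format, the cyclic shift of the demand coordinate, and the decoding rule come from~\cite{TSC}. Adding known sub-packets to such queries, and cancelling them afterwards, is common to~\cite{WHS,EH,HB}. For $M=1$, the scheme of~\cite{HB} also chooses the amount of padding according to the weight of the rest of the query, by a closed formula.
\end{remark}

\begin{remark}
A single step of our counter is implicit in~\cite{EH}. There, the query that omits the demand contains a random number $i$ of known sub-packets. Any other query contains $i-1$ or $M$ of them, with the same probabilities as in our step. The distribution of $i$ is supplied by alternating sums, and its verification takes Lemmas~1, 4, 5, and~6 of~\cite{EH} and a privacy proof with four cases. Our contribution is to start from $0$ and repeat the step once for every unknown sub-packet in the query. This replaces all of that work by identity~\eqref{eq:key} below. The counter itself is a classical object: its distance from $M$ is the age of a discrete renewal process~\cite{Feller}.
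\end{remark}

\begin{remark}
In our scheme, the indicators of the zero coordinates of a query are $(K-M)$-wise independent bits of mean $1/N$, and they all equal $1$ with probability $N^{-(K-M)}$. The existence of such bits for $N\geq M+1$ also follows from Berend \emph{et al.}~\cite[Theorem~2.2]{BEKK}, who extended a result of Benjamini \emph{et al.}~\cite{BGP}. That route needs inclusion--exclusion and a positivity estimate for truncated alternating sums. The counter needs neither.
\end{remark}

\section{A Counter-Based PIR-PSI Scheme}\label{sec:scheme}
Assume that $N\geq M+1$ and $N-1\mid L$. Split each message $\X_k$ into sub-packets $\X_{k,1},\dots,\X_{k,N-1}\in\mathbb{F}_q^{L/(N-1)}$, and put $\X_{k,0}:=0$. A query will be a vector in $[0:N-1]^K$ that names one sub-packet, or none, from each message. Appendix~\ref{app:example} works through an example.

\vspace{0.125cm}
\textbf{Query Generation:}
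For $i\in[0:M]$, let $c_i:=\binom{M}{i}(N-1)^i$ be the number of vectors of weight $i$ in $[0:N-1]^M$. For $i\in[M]$,
\begin{equation}\label{eq:ratio}
\frac{c_{i-1}}{c_i}=\frac{i}{(M-i+1)(N-1)}\leq\frac{M}{N-1}\leq 1.
\end{equation}
This is the only use of the hypothesis $N\geq M+1$.

The \emph{counter} is the Markov chain $\bI_0,\bI_1,\dots$ on $[0:M]$ that starts at $\bI_0=0$ and moves as follows. From a value $i\geq1$, it \emph{drops} to $i-1$ with probability $c_{i-1}/c_i$, and otherwise \emph{resets} to $M$. From $0$, it always resets to $M$.

Given $(\W,\Sd)$, the user builds the queries in two steps.
\begin{enumerate}
\item Draw $\mathrm{u}$ uniformly from $[0:N-1]^{[K]\setminus\Sd}$. For each $n\in[N]$, obtain $\mathrm{u}_n$ from $\mathrm{u}$ by adding $n$ modulo $N$ to coordinate $\W$.
\item For each $n\in[N]$, run a fresh counter for $|\mathrm{u}_n|$ steps. If it ends at $i$, draw the \emph{padding} $\mathrm{b}_n$ uniformly from the $c_i$ vectors of weight $i$ in $[0:N-1]^{\Sd}$.
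\end{enumerate}
The query $\mathrm{Q}_n\in[0:N-1]^K$ agrees with $\mathrm{u}_n$ outside $\Sd$ and with $\mathrm{b}_n$ on $\Sd$.

\begin{lemma}\label{lem:PC}
For all $(\W,\Sd)$, $n\in[N]$, and $\mathrm{v}\in[0:N-1]^K$,
\begin{equation}\label{eq:law}
\PP\big(\bQ_n^{[\W,\Sd]}=\mathrm{v}\big)=\frac{\PP(\bI_{|\mathrm{v}|}=0)}{N^{K-M}}.
\end{equation}
In particular, the privacy condition holds.
\end{lemma}

\begin{proof}
See Section~\ref{subsec:PC}.
\end{proof}

\textbf{Answer Generation:}
Server $n$ computes $\mathrm{A}_n=\sum_{k\in[K]}\X_{k,\mathrm{Q}_n(k)}$. If $\mathrm{Q}_n=0$, the user already knows that $\mathrm{A}_n=0$, and nothing is transmitted.

\begin{lemma}\label{lem:RC}
The queries, the answers, and $\X_{\Sd}$ determine $\X_{\W}$.
\end{lemma}

\begin{proof}
See Section~\ref{subsec:RC}.
\end{proof}

\textbf{Rate Calculation:}
The answer to any nonzero query is uniform on $\mathbb{F}_q^{L/(N-1)}$. Since $\bI_0=0$, equation~\eqref{eq:law} gives $\PP(\bQ_n=0)=N^{-(K-M)}$. Hence
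\[
\sum_{n\in[N]}H(\bA_n\mid\bQ_n)=N\Big(1-\frac{1}{N^{K-M}}\Big)\frac{L}{N-1}=\frac{L}{R},
\]
and the scheme has rate $R$.

\section{Proofs of Lemmas~\ref{lem:PC} and~\ref{lem:RC}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:PC}}\label{subsec:PC}
Let $\mathrm{v}$ have weight $i$ on $\Sd$ and weight $j$ outside $\Sd$, so that $i\leq M$ and $i+j=|\mathrm{v}|$. The vector $\mathbf{u}_n$ is a shift of a uniform vector, so it is uniform. By Step~2,
\begin{equation}\label{eq:direct}
\PP(\bQ_n=\mathrm{v})=\frac{1}{N^{K-M}}\cdot\frac{\PP(\bI_j=i)}{c_i}.
\end{equation}
Every step of the counter that ends below $M$ is a drop. Tracing back $i$ steps, we see that $\bI_{i+j}=0$ if and only if $\bI_j=i$ and the next $i$ steps are all drops. As $c_0=1$,
\begin{equation}\label{eq:key}
\PP(\bI_{i+j}=0)=\PP(\bI_j=i)\prod_{t=1}^{i}\frac{c_{t-1}}{c_t}=\frac{\PP(\bI_j=i)}{c_i}.
\end{equation}
Together with~\eqref{eq:direct}, this gives~\eqref{eq:law}. The right side of~\eqref{eq:law} does not involve $(\W,\Sd)$, and the queries are drawn independently of the messages, so~\eqref{eq:PC} holds.\hfill$\square$

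\subsection{Proof of Lemma~\ref{lem:RC}}\label{subsec:RC}
Subtracting the known sum $\sum_{k\in\Sd}\X_{k,\mathrm{b}_n(k)}$ from $\mathrm{A}_n$ leaves
\[
\X_{\W,\mathrm{u}_n(\W)}+\mathrm{Z},\qquad\text{where }\ \mathrm{Z}:=\sum_{k\notin\Sd\cup\{\W\}}\X_{k,\mathrm{u}(k)}
\]
is the same for all $n$. As $n$ runs through $[N]$, the index $\mathrm{u}_n(\W)$ runs through $[0:N-1]$. The server with $\mathrm{u}_n(\W)=0$ yields $\mathrm{Z}$, and the others then yield $\X_{\W,1},\dots,\X_{\W,N-1}$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1995, pp.~41--50.

\bibitem{SJ}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{TSC}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7613--7627, 2019.

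\bibitem{KGHES}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, pp.~2032--2043, 2020.

\bibitem{WHS}
N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A new approach to harnessing side information in multi-server private information retrieval,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024, pp.~2646--2651.

\bibitem{CWJ}
Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, pp.~4761--4773, 2020.

\bibitem{EH}
L.~Erhili and A.~Heidarzadeh, ``Achieving capacity of PIR with private side information with low sub-packetization and without MDS codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024. Statement numbers refer to arXiv:2401.16630.

\bibitem{HB}
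Y.~Huangfu and T.~Bai, ``On the leaky private information retrieval with side information,'' arXiv:2601.09960, 2026.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd~ed. Wiley, 1968, chs.~XIII and~XV.

\bibitem{BEKK}
D.~Berend, P.~A. Ernst, A.~Kontorovich, and R.~Kumar, ``Exact expressions for the maximal probability that all $k$-wise independent bits are 1,'' arXiv:2407.18688, 2024.

\bibitem{BGP}
I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261, 2012.

\end{thebibliography}

\appendices

\section{An Illustrative Example}\label{app:example}
Take $N=4$, $K=5$, and $M=2$, the parameters of the example in~\cite{EH}. Then $(c_0,c_1,c_2)=(1,6,9)$. The counter drops from $2$ with probability $2/3$ and from $1$ with probability $1/6$.

Let $\W=1$ and $\Sd=\{2,3\}$, and suppose that $(\mathrm{u}(1),\mathrm{u}(4),\mathrm{u}(5))=(0,2,1)$. Then $\mathrm{Z}=\X_{4,2}+\X_{5,1}$. The counter takes three steps for servers $1$, $2$, and $3$, and two steps for server $4$. One possible outcome is shown below.
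\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|c|l}
$n$ & Counter & Query & Answer\\ \hline
1 & $0,2,1,0$ & $(1,0,0,2,1)$ & $\X_{1,1}+\mathrm{Z}$\\
2 & $0,2,2,1$ & $(2,3,0,2,1)$ & $\X_{1,2}+\X_{2,3}+\mathrm{Z}$\\
3 & $0,2,1,2$ & $(3,1,2,2,1)$ & $\X_{1,3}+\X_{2,1}+\X_{3,2}+\mathrm{Z}$\\
4 & $0,2,1$ & $(0,0,1,2,1)$ & $\X_{3,1}+\mathrm{Z}$
\end{tabular}
\end{center}
Knowing $\X_2$ and $\X_3$, the user reads $\mathrm{Z}$ from the last answer and $\X_1$ from the first three.

The values of $\PP(\bI_j=i)/c_i$ are as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|cccc}
 & $j=0$ & $j=1$ & $j=2$ & $j=3$\\ \hline
$i=0$ & $1$ & $0$ & $0$ & $1/9$\\
$i=1$ & $0$ & $0$ & $1/9$ & $1/27$\\
$i=2$ & $0$ & $1/9$ & $1/27$ & $2/27$
\end{tabular}
\end{center}
They depend only on $i+j$, in agreement with~\eqref{eq:key}. Each server is silent with probability $1/64$, so on average $63/16$ sub-packets are downloaded to recover $3$. The rate is $16/21=R$.

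\section{Proof of the Converse}\label{app:converse}
The argument follows~\cite{SJ,CWJ} and uses neither $N\geq M+1$ nor $N-1\mid L$. Consider any PIR-PSI scheme, and for $\T\subseteq[K]$ put
\[
D(\T):=\sum_{n\in[N]}H(\bA_n\mid\bQ_n,\bX_{\T}).
\]
The $n$th term is determined by the joint distribution of $\bQ_n$ and $\bX_{[K]}$. By~\eqref{eq:PC}, $D(\T)$ therefore does not depend on $(\W,\Sd)$.

Fix $\Sd$. Given $\Sd\subseteq\T\subsetneq[K]$, pick $\W\notin\T$, put $\T':=\T\cup\{\W\}$, and use the queries for $(\W,\Sd)$. By~\eqref{eq:ind}, conditionally on $(\bQ_{[N]},\bX_{\T})$, the messages outside $\T$ are still independent and uniform. For each $n\in[N]$,
\begin{align*}
D(\T)&\geq H(\bA_{[N]}\mid\bQ_{[N]},\bX_{\T})\\
&=H(\bX_{\W},\bA_{[N]}\mid\bQ_{[N]},\bX_{\T})\\
&=L+H(\bA_{[N]}\mid\bQ_{[N]},\bX_{\T'})\\
&\geq L+H(\bA_n\mid\bQ_{[N]},\bX_{\T'})\\
&=L+H(\bA_n\mid\bQ_n,\bX_{\T'}).
\end{align*}
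The first line uses subadditivity and the fact that conditioning does not increase entropy. The second uses~\eqref{eq:RC}, and the third is the chain rule. The last holds because $\bA_n$ is a function of $(\bQ_n,\bX_{\T'})$ and of $\bX_{[K]\setminus\T'}$, and the latter is independent of $(\bQ_{[N]},\bX_{\T'})$.

Averaging over $n$ gives $D(\T)\geq L+D(\T')/N$. Apply this $K-M$ times, starting from $\T=\Sd$ and ending with $D([K])=0$. The expected download then satisfies
\[
D(\emptyset)\geq D(\Sd)\geq L\sum_{t=0}^{K-M-1}N^{-t}=\frac{L}{R}.
\]
No scheme has rate above $R$, which completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\end{document}
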